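Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Saddle Point Theorems Based on Connectedness of Optimal Sets

**Abstract.** We prove that a continuous real function on the product of two compact Hausdorff spaces, one of them connected, has a saddle point whenever each player has a connected set of worst-case optimal replies to every finite set of opposing strategies. Nothing is assumed about the other level sets, and there is no convexity or path condition. Separate continuity is enough if closed sets replace finite sets and one of the spaces is connected and locally connected. Both results follow from a minimax theorem for semicontinuous functions, which also contains the saddle point theorem of Yu and Yuan.

**Key Words.** Zero-sum games, saddle points, topological minimax theorems, optimal sets, connected multifunctions.

## 1. Introduction

Let $f$ be an extended real-valued function on the product of two nonempty sets $X$ and $Y$. We regard $f(x,y)$ as the payoff of a zero-sum game in which the maximizer chooses $x$ and the minimizer chooses $y$. The solutions in pure strategies are the saddle points, that is, the pairs $(x^*,y^*)$ with

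$$f(x,y^*)\le f(x^*,y^*)\le f(x^*,y),\qquad x\in X,\ y\in Y.$$

The existence theorems of Von Neumann (Ref. 1) and Sion (Ref. 2) rest on convexity. Beginning with Wu (Ref. 3), many authors replaced convexity by connectedness; see Refs. 4–7. König (Ref. 8) assumes that intersections of upper level sets in $X$ and intersections of lower level sets in $Y$ are connected. Yu and Yuan (Ref. 9) combine the first of these assumptions with a path condition in $Y$. Further extensions are given in Refs. 10–13.

Another line of work puts conditions only on sets of best replies. Debreu (Ref. 14) takes them to be contractible, on contractible polyhedra. Ricceri (Ref. 15) assumes unique best replies for the maximizer, and keeps quasiconvexity on a convex set for the minimizer. The result closest to ours is Ricceri's Theorem 1 in Ref. 16. In the compact case, it gives a saddle point when $f$ is continuous, all best-reply sets of both players are connected, and $Y$ is a real interval. He points out that this fails when $X$ and $Y$ are circles.

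In this note, we show that the interval can be replaced by any compact connected Hausdorff space, provided that one considers replies to finite sets of strategies. More precisely, let $f$ be real and continuous, let $X$ and $Y$ be compact Hausdorff, and let one of them be connected. A saddle point exists if all the problems

$$\max_{x\in X}\ \min_{1\le i\le m} f(x,y_i),\qquad \min_{y\in Y}\ \max_{1\le i\le m} f(x_i,y)$$

have connected solution sets (Theorem 3.2). Thus, for each finite family, only the extreme level set has to be connected, and nonglobal local optima are allowed for both players. Theorem 3.3 is a version for separately continuous functions. We derive both from Theorem 3.1, which has the main theorem of Ref. 9 as a special case.

## 2. Preliminaries

For $A\subset X$, $B\subset Y$, and $c\in\mathbb R$, put

$$F(B,c):=\{x\in X: f(x,y)\ge c\ \text{ for all } y\in B\},$$

$$G(A,c):=\{y\in Y: f(x,y)\le c\ \text{ for all } x\in A\}.$$

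For nonempty $A$ and $B$, put

$$v(B):=\sup_{x\in X}\inf_{y\in B}f(x,y),\qquad w(A):=\inf_{y\in Y}\sup_{x\in A}f(x,y),$$

and define the *optimal sets*

$$M(B):=\{x\in X:\inf_{y\in B}f(x,y)=v(B)\},\qquad N(A):=\{y\in Y:\sup_{x\in A}f(x,y)=w(A)\}.$$

The lower and upper values are $\underline v:=v(Y)$ and $\bar v:=w(X)$. One always has $\underline v\le\bar v$. If equality holds, every point of $M(Y)\times N(X)$ is a saddle point. Passing to the function $(y,x)\mapsto -f(x,y)$ exchanges the players.

We count the empty set as connected. Theorem 3.1 of Ref. 9 gives a saddle point when $X$ and $Y$ are compact Hausdorff and the following hold:

- (A1) every $f(x,\cdot)$ is lower semicontinuous;
- (A2) every $f(\cdot,y)$ is upper semicontinuous;
- (A3) $F(B,c)$ is connected for all nonempty finite $B$ and all $c\in\mathbb R$;
- (A4) any $y_1,y_2\in Y$ admit a map $S:[0,1]\to Y$ with $S(0)=y_1$ and $S(1)=y_2$ such that, for every $x$,
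$$f(x,S((\lambda+\mu)/2))\le\max\{f(x,S(\lambda)),f(x,S(\mu))\}$$
whenever $\lambda=(j-1)2^{-k}$, $\mu=j2^{-k}$, $k\ge0$, $1\le j\le 2^k$, and
$$f(x,S(\xi))\le\liminf_{\lambda\to\xi,\ \lambda\text{ dyadic}}f(x,S(\lambda)),\qquad \xi\in[0,1].$$

We use two standard facts about a compact Hausdorff space $K$; see Ref. 17, Section 6.1.

- (T1) If $C_1,C_2\subset K$ are closed and no connected subset of $K$ meets both, then $K$ is the union of two disjoint closed sets containing $C_1$ and $C_2$, respectively.
- (T2) If $K$ is connected and $L$ is a nonempty proper closed subset, then every component of $L$ meets the boundary of $L$ in $K$.

A multifunction $\Phi$ between topological spaces is called *connected* if its values are nonempty and $\Phi(Z):=\bigcup_{z\in Z}\Phi(z)$ is connected for every connected set $Z$. The following criterion is known; see Ref. 18.

- (T3) A multifunction with nonempty connected values is connected if it is upper semicontinuous, or if each point has a neighborhood on which the values have a common element.

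Indeed, if $\Phi(Z)$ is split into two disjoint relatively open parts, then each $\Phi(z)$, $z\in Z$, lies in exactly one of them. Under either assumption, this part is locally constant on $Z$, hence constant.

Finally, we recall Berge's maximum theorem. If a real function is continuous on $Z\times K$, with $K$ compact, then its set of maximizers over $K$, and likewise its set of minimizers, is an upper semicontinuous multifunction of $z\in Z$.

## 3. Main Results

Two nonempty closed sets $L_1,L_2\subset X$ will be called *linked* if every component of $L_1$ and every component of $L_2$ meets $L_1\cap L_2$.

**Theorem 3.1.** Let $X$ be a compact Hausdorff space, let $Y$ be a connected topological space, and let $f:X\times Y\to\mathbb R\cup\{-\infty,+\infty\}$ satisfy (A2). Suppose that, for every real $t<\bar v$, each of the following conditions holds for some $c\in(t,\bar v)$, not necessarily the same for both:

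- (B1) if $B\subset Y$ is finite, possibly empty, and $v(B\cup\{y\})>c$ for all $y\in Y$, then there is a connected multifunction $\Phi$ from $Y$ to $X$ with $\Phi(y)\subset F(B\cup\{y\},c)$ for all $y$;
- (B2) if $L_1,L_2$ are linked and $w(L_1)<c$, $w(L_2)<c$, then some connected subset of $G(L_1\cap L_2,c)$ meets both $G(L_1,c)$ and $G(L_2,c)$.

Then,

$$\max_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\max_{x\in X}f(x,y).$$

If also $Y$ is compact and (A1) holds, then $f$ has a saddle point.

**Proof.** We may assume that $\bar v>-\infty$. We show by induction on the number of elements of $B$ that

$$v(B)\ge\bar v,\qquad\text{for every nonempty finite } B\subset Y. \tag{1}$$

For one element, this follows from the definition of $\bar v$. Assume (1) for sets with at most $n$ elements. Suppose that it fails for $B=B_0\cup\{y_1,y_2\}$, where $B_0$ has $n-1$ elements. Choose real numbers $a,b,c$ with

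$$v(B)<a<b<c<\bar v$$

such that (B2) holds at the level $b$ and (B1) holds at the level $c$.

By the induction hypothesis, $v(B_0\cup\{y\})>c$ for every $y$. Hence, there is a connected multifunction $\Phi$ with

$$\Phi(y)\subset F(B_0\cup\{y\},c),\qquad y\in Y. \tag{2}$$

Let $K$ be the closure of $\Phi(Y)$. It is compact and connected, and $K\subset F(B_0,c)$ by (A2). The closed sets

$$P_i:=K\cap F(\{y_i\},a),\qquad i=1,2,$$

are nonempty, since $\Phi(y_i)\subset P_i$. They are disjoint, since a common point would give $v(B)\ge a$. Choose disjoint sets $V_1\supset P_1$ and $V_2\supset P_2$, open in $K$, and put

$$L_i:=K\setminus V_i,\qquad R:=L_1\cap L_2=K\setminus(V_1\cup V_2).$$

Each $L_i$ is a nonempty proper closed subset of $K$. Its boundary in $K$ misses both $V_1$ and $V_2$, and so lies in $R$. By (T2), the sets $L_1,L_2$ are linked. Moreover, $f(x,y_i)<a$ for $x\in L_i$, so that $w(L_i)\le a<b$. By (B2), there are a connected set $Z\subset G(R,b)$ and points $z_i\in Z\cap G(L_i,b)$, $i=1,2$.

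If $z\in Z$ and $x\in\Phi(z)$, then $f(x,z)\ge c>b$ by (2), and therefore $x\notin R$. Thus,

$$\Phi(Z)\subset V_1\cup V_2.$$

For the same reason, $\Phi(z_i)$ misses $L_i$, and so lies in $V_i$. The connected set $\Phi(Z)$ therefore meets both $V_1$ and $V_2$. This is impossible, and (1) is proved.

Now let $t<\bar v$ be real. By (1), the closed sets $F(\{y\},t)$, $y\in Y$, have the finite intersection property. Since $X$ is compact, they have a common point, and $\underline v\ge t$. Hence, $\underline v=\bar v$. The maxima are attained by (A2). If $Y$ is compact and (A1) holds, then $N(X)$ is nonempty as well, and a saddle point exists. □

**Remark 3.1.** The induction on the number of strategies is the usual one in this subject; see Refs. 3–9. Connected multifunctions are also an established tool; see Refs. 12, 13, 19. Oettli and Schläger (Ref. 11) observed that the two players may be treated at different levels. The point of Theorem 3.1 is condition (B2). It does not require a connection between the given strategies $y_1,y_2$, but only between some reply to $L_1$ and some reply to $L_2$, and only for linked sets. Linked sets can be deformed into each other, and optimal replies can be followed along the deformation.

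We first recover a form of König's theorem (Ref. 8) and the result of Yu and Yuan.

**Corollary 3.1.** Let $X$ be compact Hausdorff, let $Y$ be a topological space, and let $f$ satisfy (A1) and (A2). Then $\underline v=\bar v$ in each of the following cases:

(i) $Y$ is connected and, for every real $t<\bar v$, there is $c\in(t,\bar v)$ such that $F(B,c)$ and $G(A,c)$ are connected for all nonempty finite $B\subset Y$ and all nonempty closed $A\subset X$;

(ii) conditions (A3) and (A4) hold.

In either case, $f$ has a saddle point if $Y$ is compact.

**Proof.** (i) Condition (B2) holds with the connected set $G(L_1\cap L_2,c)$ itself. For (B1), take $\Phi(y):=F(B\cup\{y\},c)$. Given $y$, choose $x_0$ with $f(x_0,\cdot)>c$ on $B\cup\{y\}$. By (A1), $x_0\in\Phi(y')$ for all $y'$ near $y$, so (T3) applies.

(ii) Give $Y$ the topology $\tau$ generated by the sets $\{y:f(x,y)>c\}$, where $x\in X$ and $c\in\mathbb R$. Then (A1) holds for $\tau$. Let $S$ be as in (A4). The second inequality in (A4) implies that $S(\lambda)\to S(\xi)$ in $\tau$ as $\lambda\to\xi$ through dyadic numbers.

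Suppose that $S([0,1])$ splits into two disjoint nonempty relatively open parts, and color $[0,1]$ accordingly. Every $\xi$ has the same color as all dyadic numbers close enough to it. So both colors occur among the dyadic numbers. Repeated bisection then gives a point approached by dyadic numbers of both colors, a contradiction. Hence, $S([0,1])$ is $\tau$-connected.

Also, (A4) gives

$$f(x,S(\lambda))\le\max\{f(x,y_1),f(x,y_2)\},$$

first for dyadic $\lambda$ and then for all $\lambda$. Therefore, $Y$ and all the sets $G(A,c)$ are $\tau$-connected, and (i) applies.

The last assertion holds because $M(Y)$ and $N(X)$ are nonempty. □

We now come to our principal result, in which only optimal sets appear.

**Theorem 3.2.** Let $X$ and $Y$ be compact Hausdorff spaces, at least one of them connected. A continuous function $f:X\times Y\to\mathbb R$ has a saddle point if:

- (C1) $M(B)$ is connected for every nonempty finite $B\subset Y$;
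- (C2) $N(A)$ is connected for every nonempty finite $A\subset X$.

**Proof.** Exchanging the players if necessary, we assume that $Y$ is connected. We verify (B1) and (B2) for every real $c$.

For (B1), take $\Phi(y):=M(B\cup\{y\})$. This set lies in $F(B\cup\{y\},c)$, because $v(B\cup\{y\})>c$. The multifunction $\Phi$ is connected by Berge's theorem, (C1), and (T3).

Suppose that (B2) fails for linked sets $L_1,L_2$ with $w(L_i)<c$, and write $R:=L_1\cap L_2$. By (T1), applied in $G(R,c)$, and by the normality of $Y$, there are disjoint open sets $O_1,O_2\subset Y$ with

$$G(R,c)\subset O_1\cup O_2,\qquad G(L_1,c)\subset O_1,\qquad G(L_2,c)\subset O_2.$$

Each left-hand side is an intersection of closed sets $G(\{x\},c)$ in the compact space $Y$. Hence, there are a nonempty finite set $R_0\subset R$ and points $p_1,\dots,p_k\in L_1$, $q_1,\dots,q_l\in L_2$ such that

$$G(R_0,c)\subset O_1\cup O_2, \tag{3}$$

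$$G(\{p_1,\dots,p_k\},c)\subset O_1,\qquad G(\{q_1,\dots,q_l\},c)\subset O_2. \tag{4}$$

Let $C_i$ be the component of $p_i$ in $L_1$, and let $D_j$ be the component of $q_j$ in $L_2$. Since $L_1,L_2$ are linked, we can choose $r_i\in C_i\cap R$ and $s_j\in D_j\cap R$. Denote the corresponding tuples by $p,q,r,s$, and put

$$W:=\bigl(C_1\times\dots\times C_k\times\{s\}\bigr)\cup\bigl(\{r\}\times D_1\times\dots\times D_l\bigr)\subset X^{k+l}.$$

Both products are connected and contain $(r,s)$, so $W$ is connected.

For $u\in W$, let $A(u)$ consist of the points of $R_0$ and the coordinates of $u$. We have $A(u)\subset L_1$ on the first product and $A(u)\subset L_2$ on the second. In both cases $w(A(u))<c$, and (3) gives

$$\Psi(u):=N(A(u))\subset G(A(u),c)\subset O_1\cup O_2.$$

The function $(u,y)\mapsto\max_{x\in A(u)}f(x,y)$ is continuous. By Berge's theorem, (C2), and (T3), the set $\Psi(W)$ is connected. But (4) gives

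$$\varnothing\ne\Psi(p,s)\subset O_1,\qquad \varnothing\ne\Psi(r,q)\subset O_2.$$

This contradiction proves (B2), and Theorem 3.1 applies. □

The theorem can be read as a multiplicity result, in the manner of Ref. 15 but without convexity in either variable.

**Corollary 3.2.** Let $X$ and $Y$ be compact Hausdorff spaces, at least one of them connected, and let $f:X\times Y\to\mathbb R$ be continuous with $\underline v<\bar v$. Then some function $\min_{i\le m}f(\cdot,y_i)$ has at least two global maximizers, or some function $\max_{i\le m}f(x_i,\cdot)$ has at least two global minimizers.

**Proof.** Otherwise, all the sets in (C1) and (C2) would be singletons, and Theorem 3.2 would give $\underline v=\bar v$. □

Berge's theorem is not available for separately continuous functions. The next lemma takes its place.

**Lemma 3.1.** Let $X$ and $Y$ be compact Hausdorff, and let $f:X\times Y\to\mathbb R$ be separately continuous. Suppose that $M(C)$ is connected for every nonempty closed $C\subset Y$. Let $D\subset E$ be nonempty closed subsets of $Y$ such that every component of $E$ meets $D$, and let $c<v(E)$. Then $M(D)$ and $M(E)$ lie in the same component of $F(D,c)$.

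**Proof.** In this proof, $C$ ranges over the closed sets with $D\subset C\subset E$. The function

$$h_C(x):=\min_{y\in C}f(x,y)$$

is upper semicontinuous, and $v(C)\ge v(E)>c$. So $M(C)$ is a nonempty closed connected subset of $F(D,c)$.

Suppose that the assertion is false. By (T1), $F(D,c)$ is the union of disjoint closed sets $Q_1\supset M(D)$ and $Q_2\supset M(E)$. Put

$$v_i(C):=\max_{x\in Q_i}h_C(x),\qquad i=1,2.$$

The larger of these numbers is $v(C)$. Since $M(C)$ is connected,

$$v_1(C)\ne v_2(C),\qquad\text{for every } C. \tag{5}$$

The family $\mathscr C:=\{C:v_1(C)>v_2(C)\}$ contains $D$ and does not contain $E$.

Let $\{C_\alpha\}$ be a nonempty chain in $\mathscr C$, and let $C$ be the closure of its union. Continuity in $y$ gives $h_C=\inf_\alpha h_{C_\alpha}$. The functions $h_{C_\alpha}$ are upper semicontinuous and totally ordered, and $Q_i$ is compact. Hence,

$$v_i(C)=\inf_\alpha v_i(C_\alpha),\qquad i=1,2.$$

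Thus $v_1(C)\ge v_2(C)$, and $C\in\mathscr C$ by (5). By Zorn's lemma, $\mathscr C$ has a maximal element $C^*$.

Choose $x\in Q_1$ and $t\in\mathbb R$ with $h_{C^*}(x)>t>v_2(C^*)$. The closed set

$$C':=\{y\in E:f(x,y)\ge t\}$$

contains $C^*$, and

$$v_1(C')\ge t>v_2(C^*)\ge v_2(C').$$

By maximality, $C'=C^*$. Since $f(x,\cdot)>t$ on $C^*$, we also have $C^*=\{y\in E:f(x,y)>t\}$. So $C^*$ is both open and closed in $E$. It contains $D$, and hence every component of $E$. This gives $E=C^*\in\mathscr C$, a contradiction. □

**Theorem 3.3.** Let $X$ and $Y$ be compact Hausdorff spaces, at least one of which is both connected and locally connected. A separately continuous function $f:X\times Y\to\mathbb R$ has a saddle point if $M(B)$ and $N(A)$ are connected for all nonempty closed sets $B\subset Y$ and $A\subset X$.

**Proof.** We may assume that $Y$ is connected and locally connected. We verify (B1) and (B2) for every real $c$.

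Let $L_1,L_2$ be linked, with $w(L_i)<c$, and put $R:=L_1\cap L_2$. Apply Lemma 3.1, with the players exchanged, to $R\subset L_1$ and to $R\subset L_2$. It shows that the component of $G(R,c)$ containing $N(R)$ also contains $N(L_1)$ and $N(L_2)$. Since $\varnothing\ne N(L_i)\subset G(L_i,c)$, condition (B2) holds.

Next, let $B$ be as in (B1). Define $\Phi(y)$ to be the component of $F(B\cup\{y\},c)$ that contains $M(B\cup\{y\})$. Fix $y$, a point $x_0\in M(B\cup\{y\})$, and a number $t$ with $c<t<v(B\cup\{y\})$. Let $U$ be the closure of a connected open neighborhood of $y$ on which $f(x_0,\cdot)>t$. Then

$$v(B\cup U)\ge t>c.$$

For each $y'\in U$, every component of $B\cup U$ meets $B\cup\{y'\}$. By Lemma 3.1,

$$\varnothing\ne M(B\cup U)\subset\Phi(y'),\qquad y'\in U.$$

Hence, $\Phi$ is connected by (T3), and Theorem 3.1 applies. □

Our first example shows that connected optimal sets do not force connected level sets, even when no strategy is dominated.

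**Example 3.1.** Let $X=Y$ be the closed Euclidean unit ball of $\mathbb R^d$. Put

$$q(x,y):=2|y|^2-|x-y|^2=|x+y|^2-2|x|^2,$$

$$\alpha(z):=\exp(10\sin\log|z|)\ \text{ for } z\ne0,\qquad \alpha(0):=1,$$

$$f(x,y):=\alpha(y)\,q^+(x,y)-\alpha(x)\,q^-(x,y),$$

where $q^\pm:=\max\{\pm q,0\}$. The function $f$ is continuous, since $\alpha$ is bounded, $q^+\le2|y|^2$, and $q^-\le2|x|^2$.

From $f(x,0)\le0\le f(0,y)$, we get $w(A)\le0\le v(B)$ for all nonempty closed $A$ and $B$. Consequently,

$$M(B)=\bigcap_{y\in B}\{x:q(x,y)\ge v(B)/\alpha(y)\},\qquad N(A)=\bigcap_{x\in A}\{y:q(x,y)\le w(A)/\alpha(x)\}.$$

These sets are convex, so Theorems 3.2 and 3.3 apply. The value is $0$. Since $M(\{y\})=\{y\}$ and $N(\{x\})=\{-x\}$, every strategy is the unique best reply to some opposing strategy.

On the other hand, for $0<t\le1$,

$$F(\{0\},-t)=G(\{0\},t)=\{z:|z|\le1,\ \alpha(z)|z|^2\le t\}.$$

Since $10>3\pi$, there is an integer $n\ge1$ with

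$$3\pi-10-4\pi n<\log t<\pi+10-4\pi n.$$

The set above contains the origin and the sphere of radius $e^{3\pi/2-2\pi n}$, but it misses the sphere of radius $e^{\pi/2-2\pi n}$. It is therefore disconnected. So (A3) fails at every level just below the value, and connectedness of lower level sets fails at every level just above it. Neither case of Corollary 3.1 applies, even after the players are exchanged.

**Example 3.2.** No fixed bound on the size of the finite sets suffices in Theorem 3.2. Let $n\ge1$, let $Y$ be the closed unit ball of $\mathbb R^{n+1}$, let $X$ be its boundary sphere, and put $f(x,y):=\langle x,y\rangle$. Then $\underline v=-1$ and $\bar v=0$, and every $N(A)$ is convex.

Let $B$ be nonempty with at most $n$ elements. If $0\notin\operatorname{conv}B$, then $M(B)=\{p/|p|\}$, where $p$ is the point of $\operatorname{conv}B$ nearest to the origin. If $0\in\operatorname{conv}B$, then $B$ spans a subspace of dimension at most $n-1$, and $v(B)=0$. In this case, $M(B)$ is the intersection of $X$ with a convex cone containing a plane through the origin, so it is connected. Thus (C2) holds in full and (C1) holds for sets of at most $n$ elements, yet there is no saddle point.

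**Example 3.3.** In Theorems 3.2 and 3.3, the continuity assumptions cannot be reduced to (A1) and (A2). The following is a small modification of Example 1.1 in Ref. 15. Let $X=\{0,1\}$, $Y=[0,1]$, and

$$f(0,y):=-y,\qquad f(1,y):=y\ \text{ for } y>0,\qquad f(1,0):=-2.$$

Conditions (A1) and (A2) hold. For nonempty closed $B$, we have $M(B)=\{0\}$ if $0\in B$, and $M(B)=\{1\}$ otherwise. Also, $N(\{0\})=\{1\}$ and $N(\{1\})=N(X)=\{0\}$. All these optimal sets are singletons, but $\underline v=-1<0=\bar v$.

Connectedness of one of the spaces cannot be omitted either. In the matrix game with rows $(3,0)$ and $(1,2)$, all optimal sets are singletons and there is no saddle point.

## 4. Conclusions

For continuous payoffs on compact Hausdorff spaces, one of them connected, the level-set and path assumptions of Refs. 8–9 can be replaced by connectedness of the solution sets of the finite max-min and min-max problems (Theorem 3.2). This is a consequence of Theorem 3.1, which also contains the main theorem of Ref. 9 under its original semicontinuity assumptions.

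Our results do not contain those of Refs. 15–16, which use only replies to single strategies but require $Y$ to be convex or an interval. We have not determined whether finite sets suffice in Theorem 3.3, or whether local connectedness can be dropped there.
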